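# A Sharp Recovery Threshold for Federated Kernel k-Means with Secret Random Features

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated kernel k-means, the server can learn the Gram matrix of each user's random Fourier features. The server never needs the frequencies or the phases, so the users could keep them secret. This paper determines exactly when the Gram matrices reveal the data in spite of this secrecy. Let the data have dimension $d$, and let $F$ features be drawn in total. Call the number of degrees of freedom in a user's Gram matrices, minus the number of coordinates in that user's data, the user's surplus. For almost all data and features, it is proved that: 1) if the positive surpluses sum to more than $(d+1)(F-d)$, the data of all users with positive surplus are determined up to ordering and one common affine map; 2) otherwise, including at equality, the datasets consistent with the Gram matrices are dense in the space of all datasets; 3) in the first case, for the Gaussian kernel, all pairwise distances among those users' samples are determined with high probability up to relative error $O(\sqrt{d/F})$. The proof combines matroid intersection with the Ax–Schanuel theorem. The results concern identifiability, and no efficient attack is claimed.

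## 1 Introduction

The federated kernel k-means algorithm of Anonymous (n.d.), called FK k-means, estimates the top eigenpairs of a kernel matrix from random Fourier features (Rahimi & Recht, 2008). In round $t$, user $m$ forms a feature matrix $A_t[m]$, and the messages of the algorithm can disclose $A_t[m]^\top A_t[m]$. The privacy analysis of that paper (Theorem 4 and Appendix F) observes that this product is unchanged when $A_t[m]$ is multiplied on the left by an orthogonal matrix. However, a rotated feature matrix need not be the feature matrix of any dataset, and a server that knows the feature map can use this constraint.

The structure of FK k-means suggests a free repair. Its server only adds vectors and runs the Lanczos recursion, so the users could draw the features from a shared seed that the server does not know. The server would then face an unknown rotation of an unknown nonlinear function of the data. The question studied here is whether this hides the data.

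Three issues make the question difficult: 1) the feature map is unknown, so results on known random measurements do not apply; 2) the entries of a Gram matrix are strongly dependent, so counting equations does not establish even local uniqueness; 3) the cosine is periodic, so a locally unique solution may have infinitely many distant competitors.

The first issue is handled by treating the data and the features as one unknown low-rank matrix of phases. For the second, the rank of the Jacobian is computed by matroid intersection. For the third, a distant competitor is shown to produce a local symmetry of the observations, and the Ax–Schanuel theorem is used to classify all such symmetries.

The outcome is one inequality that covers any number of users, any local sample sizes, and any number of rounds. For example, take the dimensions of the smartphone experiment of Anonymous (n.d.), with 50 rounds. Then two users with 50 generic samples each already reveal their data up to an affine map, without the seed being disclosed.

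## 2 Related Work

### 2.1 Privacy of Federated Spectral and Kernel Methods

Wang et al. (2020) and Hartebrodt et al. (2022) show that federated power iterations disclose covariance matrices. The present paper starts from such matrices and asks what they determine. Secret randomness is used to mask data in kernel methods by Lin (2016) and Hannemann et al. (2023). Feng et al. (2023) argue for privacy from the periodicity of Fourier features. None of these works gives a recovery threshold for secret Fourier features.

### 2.2 Identifiability from Known Measurements

An analytic model with $p$ parameters that is identifiable from all measurements is identified by $2p+1$ independent random ones, and a fixed parameter by $p+1$ (Sontag, 2002; Amir et al., 2023; Alberti et al., 2026). Gesmundo et al. (2025) prove an algebraic counterpart. For $n$ samples in $\mathbb R^d$, this approach requires $nd+1$ independent, known features. Iurada et al. (2025) study approximate reconstruction from the span of the feature vectors, using more than $nd$ known features. By comparison, for $n$ large relative to $d$, Theorem 1 shows that the Gram matrix of about $d+\sqrt{2nd}$ features suffices even when the features are unknown.

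The closest result on Gram matrices is Corollary 3.2 of Bendory et al. (2024). It recovers a matrix from its Gram matrix under a dimension count, provided that the prior is a generic linear or affine image of a semialgebraic set. Here the prior is a fixed transcendental set, and it is dense in the cube of all possible feature values. That result therefore does not apply.

### 2.3 Self-Calibration and Proof Techniques

Joint estimation of sources and sensors is studied in array calibration. Rockah & Schultheiss (1987) derive Cramér–Rao bounds for uncertain sensor positions, and Eldar et al. (2020) prove uniqueness for uniform arrays with unknown gains. In the present problem every frequency is unknown and unrestricted, and uniqueness is global.

The main tools are due to Ax (1971) and Edmonds (1970). Using Ax's theorem to confine unexpected intersections to cosets of subtori follows Zilber (2002). The link between matroid intersection and the Cauchy–Binet formula is classical, and the matroid of low-rank matrices is studied by Király et al. (2015). Reducing generic uniqueness to a classification of symmetries is familiar from rigidity theory (Gortler et al., 2018). To my knowledge, the threshold proved here is new.

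## 3 Preliminary

There are $M$ users, and user $m$ holds $X[m]\in\mathbb R^{n_m\times d}$. These matrices are stacked into $X\in\mathbb R^{N\times d}$. Each of $T$ rounds uses $D$ fresh features, shared by all users. Put $F=TD$, and collect the frequencies in $\Omega\in\mathbb R^{d\times F}$ and the phases in $b\in\mathbb R^F$. The *phase matrix* is
$$\Theta=X\Omega+\mathbf 1b^\top\in\mathbb R^{N\times F}.$$
Let $\Theta_t[m]$ be its block for user $m$ and round $t$. Dropping the usual factor $\sqrt2$, put $A_t[m]=\cos\Theta_t[m]$, taken entrywise. The server knows all the dimensions and observes
$$\Phi(\Theta)=\big(A_t[m]^\top A_t[m]\big)_{t\le T,\ m\le M}.\tag{1}$$
This is the observation analyzed in Appendix F.2 of Anonymous (n.d.). Here the server is not given $\Omega$ or $b$.

It is assumed that $D\ge3$, $F\ge d+1$ and $N\ge d+2$. If either of the last two conditions fails, every matrix is a phase matrix. "Almost every" refers to Lebesgue measure on the triples $(X,\Omega,b)$. Such statements hold with probability one whenever the triple has a density.

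## 4 Recovery with Secret Features

### 4.1 The Recovery Problem

A triple $(X',\Omega',b')$ is *consistent* if its phase matrix $\Theta'$ satisfies $\Phi(\Theta')=\Phi(\Theta)$. A dataset is consistent if it belongs to a consistent triple.

Two ambiguities are unavoidable. First, an invertible affine map of the data can be absorbed into $(\Omega,b)$. Second, $\Phi$ and the set of phase matrices are preserved by the maps
$$\Theta\longmapsto \Pi\,\Theta\,\mathrm{Diag}(\epsilon)+\pi\mathbf 1\nu^\top.\tag{2}$$
Here $\Pi$ permutes samples within users, $\epsilon\in\{\pm1\}^F$, and $\nu\in\mathbb Z^F$ has constant parity within each round. These maps form a group $\mathcal G$.

### 4.2 Surplus and Threshold

The Gram matrices of full-rank $n\times D$ matrices form a manifold of dimension
$$g(n)=rD-\binom r2,\qquad r=\min\{n,D\}.$$
Define
$$\sigma_m=Tg(n_m)-n_md,\qquad \mathcal P=\{m:\sigma_m>0\},\qquad S=\sum_{m\in\mathcal P}\sigma_m,\qquad \kappa=(d+1)(F-d).$$
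The number $\sigma_m$ is the *surplus* of user $m$. The rows of $\Theta$ lie on an affine $d$-plane in $\mathbb R^F$, and $\kappa$ is the dimension of the space of such planes. Thus $\kappa$ measures the size of the secret.

## 5 Theoretical Analysis

Recovery above the threshold is treated in Section 5.1, and its failure in Section 5.2. Section 5.3 concerns distances and inexact observations.

### 5.1 Recovery above the Threshold

**Theorem 1.** *Suppose $S>\kappa$. For almost every $(X,\Omega,b)$, every consistent triple $(X',\Omega',b')$ has the following properties. On the rows of the users in $\mathcal P$, the matrix $\Theta'$ is obtained from $\Theta$ by a map (2). Moreover, there are $L\in GL_d(\mathbb R)$, $z\in\mathbb R^d$ and permutation matrices $\Pi_m$ such that*
$$X'[m]=\Pi_mX[m]L+\mathbf 1z^\top\qquad\text{for all }m\in\mathcal P.$$

No bound is imposed on the competing data or frequencies. The affine map is common to all these users, so $d+1$ affinely independent known samples, once matched to their recovered rows, determine all the others. The proof is given in Appendix C.

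### 5.2 Failure at and below the Threshold

**Theorem 2.** *The following hold for almost every $(X,\Omega,b)$.*

1. *If $S\le\kappa$, the consistent datasets are dense in $\mathbb R^{N\times d}$.*
2. *If $S<\kappa$, every neighborhood of $(X,\Omega,b)$ contains a consistent triple whose dataset is not an affine image of any row permutation of $X$.*
3. *For any value of $S$, if $\sigma_m\le0$, then an unbounded set of replacements for $X[m]$ is consistent, with the rest of the triple held fixed.*

Thus neither the inequality nor the set $\mathcal P$ in Theorem 1 can be improved. The competitors in part 1 use very large frequencies. Part 2 shows that, strictly below the threshold, bounding the frequencies does not restore uniqueness. The proof is given in Appendix D.

Two special cases have simple forms. For one user and one round, $S>\kappa$ is equivalent to
$$(N-d-1)(D-d)>\binom N2\quad(N\le D),\qquad\quad \binom{D-d}2>Nd-\binom{d+1}2\quad(N\ge D).$$
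The case $M=1$ also describes a server that sees only the sum of the users' Gram matrices. For $M$ users with the same sample size $n\ge D$, the condition is
$$TD\,\big[M(D+1)-2(d+1)\big]>2d(N-d-1).\tag{3}$$
For such users, recovery occurs after sufficiently many rounds exactly when $M(D+1)>2(d+1)$.

### 5.3 Distances and Stability

**Theorem 3.** *Suppose $S>\kappa$, and discard the users outside $\mathcal P$.*

1. *Let $X$ have a density, and let the features be drawn independently of $X$ for the kernel $\exp(-\gamma\|x-y\|^2)$. For $s>0$, with probability at least $1-2e^{-s^2/2}$, the rows $\theta'_i$ of every consistent phase matrix satisfy, after relabeling within users,*
$$\left|\frac{\|\theta'_i-\theta'_{i'}\|}{\sqrt{2\gamma F}}-\|x_i-x_{i'}\|\right|\le\frac{\sqrt d+s}{\sqrt F}\,\|x_i-x_{i'}\|\qquad\text{for all }i,i'.$$
2. *For almost every triple and every $R\ge\|\Theta\|$, there is $C<\infty$ such that every phase matrix $\Theta'$ with $\|\Theta'\|\le R$ satisfies*
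$$\mathrm{dist}(\Theta',\mathcal G\Theta)\le C\,\|\Phi(\Theta')-\Phi(\Theta)\|.$$

Matrix norms here are Frobenius norms. By part 1, the affine ambiguity is close to an isometry when $F\gg d$. By part 2, a bounded least-squares fit to observations with error $\delta$ has error at most $2C\delta$. The constant $C$ depends on the instance and is not estimated. The proof is given in Appendix E.

## 6 Numerical Examples

Table 1 evaluates the threshold at the dimensions used by Anonymous (n.d.). Its entries come from the formulas above. They describe generic data of these dimensions, and no attack on the actual datasets was run.

Table 1: Smallest number of rounds or users for which $S>\kappa$.

| Dimensions from | $d$ | $D$ | $N$ | Rounds, for $N$ samples split evenly among 5 users | Users, for 50 samples each and $T=50$ |
|---|---|---|---|---|---|
| Mushrooms | 112 | 15 | 8,124 | never | 181 |
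| MNIST | 780 | 200 | 60,000 | never | 19 |
| Covtype | 54 | 30 | 581,012 | 46,477 | 4 |
| Smartphone | 12 | 20 | 177,029 | 2,689 | 2 |

The experiments of that paper use five large users and at most 50 rounds, so they lie below the threshold. A deployment with many small devices, which is its motivating application, can lie far above it.

## 7 Conclusion

Hiding the random features raises the surplus needed for recovery to exactly $(d+1)(F-d)+1$. This cost is paid once, while every user with positive surplus contributes toward it.

The scope of the result is observation (1). A Lanczos run that stops early may disclose less than (1), and then Theorem 1 does not apply. A complete run of FK k-means also sends cross-round products and clustering messages, which Theorem 2 does not cover. Moreover, non-uniqueness is not by itself a privacy guarantee. Efficient recovery and quantitative conditioning remain open.

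## References

G. S. Alberti, D. Poletti, S. Sanna, and M. Santacesaria. Analytic inverse problems with finitely many random measurements. arXiv:2608.14324, 2026.

T. Amir, S. J. Gortler, I. Avni, R. Ravina, and N. Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. In *NeurIPS*, 2023.

Anonymous. A communication efficient federated kernel k-means. Manuscript under double-blind review, n.d.

J. Ax. On Schanuel's conjectures. *Annals of Mathematics*, 93:252–268, 1971.

T. Bendory, N. Dym, D. Edidin, and A. Suresh. A transversality theorem for semi-algebraic sets with application to signal recovery from the second moment and cryo-EM. arXiv:2405.04354, 2024.

K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.

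Y. C. Eldar, W. Liao, and S. Tang. Sensor calibration for off-the-grid spectral estimation. *Applied and Computational Harmonic Analysis*, 48:570–598, 2020.

Z. Feng et al. Robust and communication-efficient federated domain adaptation via random features. arXiv:2311.04686, 2023.

F. Gesmundo, A. Grosdos, and A. Uschmajew. Identifiability through special linear measurements. arXiv:2505.24328, 2025.

S. J. Gortler, L. Theran, and D. P. Thurston. Generic unlabeled global rigidity. arXiv:1806.08688, 2018.

A. Hannemann et al. A privacy-preserving federated learning approach for kernel methods. arXiv:2306.02677, 2023.

A. Hartebrodt, R. Röttger, and D. B. Blumenthal. Federated singular value decomposition for high dimensional data. arXiv:2205.12109, 2022.

L. Iurada, S. Bombari, T. Tommasi, and M. Mondelli. A law of data reconstruction for random features (and beyond). arXiv:2509.22214, 2025.

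F. J. Király, L. Theran, and R. Tomioka. The algebraic combinatorial approach for low-rank matrix completion. *Journal of Machine Learning Research*, 16, 2015.

K.-P. Lin. Privacy-preserving kernel k-means clustering outsourcing with random transformation. *Knowledge and Information Systems*, 49:885–908, 2016.

A. Rahimi and B. Recht. Random features for large-scale kernel machines. In *NIPS 20*, 2008.

Y. Rockah and P. M. Schultheiss. Array shape calibration using sources in unknown locations, Part I. *IEEE Transactions on Acoustics, Speech, and Signal Processing*, 35, 1987.

E. D. Sontag. For differential equations with r parameters, 2r+1 experiments are enough for identification. *Journal of Nonlinear Science*, 12, 2002.

L. Wang, X. Liu, and Y. Zhang. Seeking consensus on subspaces in federated principal component analysis. arXiv:2012.03461, 2020.

B. Zilber. Exponential sums equations and the Schanuel conjecture. *Journal of the London Mathematical Society*, 65, 2002.

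## A Tools and the Geometry of Phase Matrices

Write $\imath=\sqrt{-1}$, and let $\mathrm{td}(\cdot)$ denote the transcendence degree over $\mathbb C$ of the field generated by the listed functions. Three published results are used in Appendices B–D.

* **Ax–Schanuel** (Ax, 1971, Theorem 3). Let $f_1,\dots,f_p$ be real-analytic on a connected open subset of a Euclidean space, with no nontrivial rational combination constant. Then $\mathrm{td}(f,e^{\imath f})\ge p+\operatorname{rank}(df)$, where the rank is the generic rank of the Jacobian.
* **Matroid intersection** (Edmonds, 1970). Two matroids on a finite set, with rank functions $r$ and $\rho$, have a common independent set of size $\min_J\,[r(J)+\rho(J^c)]$.
* **Kronecker's theorem.** If the entries of a real matrix $Y$ are linearly independent over $\mathbb Q$, then for every $Y_0$ there are $\tau_\ell\to\infty$ with $\tau_\ell Y\to Y_0$ entrywise modulo $2\pi$.

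It is also used throughout that a nonzero analytic function on a connected domain has a null zero set.

Let $\mathcal R$ be the set of phase matrices, and let $\mathcal U=\{\mathbf 1w^\top:w\in\mathbb R^F\}$. A matrix lies in $\mathcal R$ exactly when its columns span at most $d$ dimensions in $\mathbb R^N/\mathbb R\mathbf 1$. Hence $\mathcal R$ is a closed algebraic cone. The subset $\mathcal R^\circ$ on which this span has dimension exactly $d$ is an analytic manifold of dimension
$$\Delta=F+d(N-1+F-d)=Nd+\kappa,$$
and $\mathcal R\setminus\mathcal R^\circ$ has smaller dimension. The tangent space at $X\Omega+\mathbf 1b^\top\in\mathcal R^\circ$ is
$$\mathcal T=\mathcal T(X,\Omega)=\{u\Omega+Xv+\mathbf 1w^\top:\ u\in\mathbb R^{N\times d},\ v\in\mathbb R^{d\times F},\ w\in\mathbb R^F\}.$$
Where $[\mathbf 1,X]$ and $\Omega$ have full rank, the parametrization by triples is a submersion onto $\mathcal R^\circ$. So "almost every" has the same meaning for triples and for points of $\mathcal R^\circ$.

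**(G1)** *A polynomial that vanishes on a nonempty open subset of $\mathcal R^\circ$ vanishes on $\mathcal R$. No nonzero linear form is constant on such a subset.*

The first claim follows by composing with the polynomial parametrization. The second follows because $\mathcal R$ contains $0$ and all matrices with one nonzero entry.

**(G2)** *If $h\notin\mathcal U$, then $h\notin\mathcal T(X,\Omega)$ for almost every $(X,\Omega)$.*

Choose $y\perp\mathbf 1$ and $z$ with $y^\top hz\ne0$. Since $N\ge d+2$ and $F\ge d+1$, there are full-rank $[\mathbf 1,X]$ and $\Omega$ with $y^\top X=0$ and $\Omega z=0$. Then $y^\top\mathcal Tz=0$, so $\dim(\mathcal T+\mathbb Rh)=\Delta+1$. This is the nonvanishing of a polynomial minor, so it holds almost everywhere.

**(G3)** *If $\mathcal R+h=\mathcal R$, then $h\in\mathcal U$.*

For $\Theta\in\mathcal R$, the point $\Theta+\tau h$ lies in $\mathcal R$ for all integers $\tau$. It therefore lies in $\mathcal R$ for all real $\tau$. So $h$ is tangent everywhere, and (G2) applies.

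## B The Rank of the Observation Map

Formula (1) defines $\Phi$ on all of $\mathbb R^{N\times F}$. Let $\mathcal K=\mathcal K_\Theta$ be the kernel of $d\Phi_\Theta$ on this space. Give each position $(i,j)$ in a row of user $m$ the weight
$$q_{ij}=\frac{g(n_m)}{n_mD}.$$
For a set $J$ of positions, let $q(J)$ be its total weight. The weight of all positions is
$$Q=T\sum_mg(n_m)=Nd+\sum_m\sigma_m,$$
and $d\Phi$ has rank at most $Q$. For a subspace $\mathcal V\subset\mathbb R^{N\times F}$, let $\rho_{\mathcal V}(J)$ be the dimension of its projection onto the coordinates in $J$. This is a matroid rank function.

**Lemma 1.** *For any block sizes, including $D<3$, and any subspace $\mathcal V$, there is $\Theta_0\in\mathbb R^{N\times F}$ with*
$$\operatorname{rank}\big(d\Phi_{\Theta_0}|_{\mathcal V}\big)\ge\min_J\,[q(J)+\rho_{\mathcal V}(J^c)].$$

*Proof.* Choose $A\in(-1,1)^{N\times F}$ with entries algebraically independent over $\mathbb Q$. Let $W$ be the Jacobian at $A$ of the polynomial map that sends $A$ to the Gram matrices of its blocks. A minor of $W$ vanishes only if it vanishes identically in $A$. Hence the column matroid of $W$ is invariant under permutations of the rows and of the columns inside any block. It is a direct sum over the blocks, and a block of user $m$ has rank $g(n_m)$.

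Apply uniformly random permutations of this kind to a basis. The resulting basis $B$ contains $(i,j)$ with probability $q_{ij}$. The rank function of the matroid therefore satisfies $r(J)\ge\mathbb E|B\cap J|=q(J)$.

By matroid intersection, some set $I$ is independent for both $r$ and $\rho_{\mathcal V}$ and has size at least the stated minimum. Choose $|I|$ rows of $W$ forming a matrix $W_0$ that is nonsingular on the columns $I$. Choose $|I|$ vectors of $\mathcal V$ forming a matrix $V_0$ that is nonsingular on the rows $I$. By the Cauchy–Binet formula,
$$\det\big(W_0\,\mathrm{Diag}(s)\,V_0\big)=\sum_{|I'|=|I|}\det W_0[\cdot,I']\,\det V_0[I',\cdot]\prod_{e\in I'}s_e.$$
This polynomial is nonzero and has degree at most one in each variable. It cannot vanish on the whole grid $\prod_e\{\pm\sqrt{1-A_e^2}\}$. Pick a grid point $s$ where it is nonzero, and pick $\Theta_0$ with $\cos\Theta_0=A$ and $-\sin\Theta_0=s$. Then $d\Phi_{\Theta_0}=W\,\mathrm{Diag}(s)$, which proves the claim. ∎

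**Lemma 2.** *Every block $A_t[m]$ has full rank for almost every triple. Each of the following also holds for almost every triple.*

* *(a) If all $\sigma_m>0$ and $S>\kappa$, then $\mathcal T\cap\mathcal K=0$. Moreover, $h\notin\mathcal T+\mathcal K$ for any $h\notin\mathcal U$ fixed in advance.*
* *(b) If $S\le\kappa$, then $d\Phi$ has rank $Q$ on $\mathcal T$.*
* *(c) On $\{Xv+\mathbf 1w^\top\}$, the rank of $d\Phi$ is $\min\{(d+1)F,Q\}$.*
* *(d) If $\sigma_m\le0$, then $d\Phi$ has rank $Tg(n_m)$ on the space of matrices $u\Omega$ with $u$ supported on the rows of user $m$.*

*Proof.* Fix $(X,\Omega)$ such that any $d+1$ rows of $[\mathbf 1,X]$ are independent, any $d$ columns of $\Omega$ are independent, and the entries of $X\Omega$ are independent over $\mathbb Q$. In (a), require also $h\notin\mathcal T$. Almost every pair qualifies.

It suffices to attain each asserted rank with $d\Phi$ evaluated at an arbitrary matrix $\Theta_0$. Indeed, the subspaces in question do not change when $\Omega$ is replaced by $\tau\Omega$. By Kronecker's theorem, the rank is then attained at a triple $(X,\tau\Omega,0)$. A nonzero minor is analytic in the triple, so the rank is attained almost everywhere. The same argument gives full-rank blocks.

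For a set $I$ of $d+1$ rows and a set $I'$ of $d$ columns, the cross $(I\times[F])\cup([N]\times I')$ has $\Delta$ positions. It is a basis for $\rho_{\mathcal T}$: the variables $v,w$ prescribe the rows in $I$, and the remaining rows of $u$ then prescribe the rest of the cross.

Let $\alpha\in[0,1]^N$ have sum $d+1$. It is a convex combination of indicator vectors of $(d+1)$-sets, so $I$ can be drawn with marginals $\alpha$. Draw $I'$ uniformly and independently. Averaging over the crosses gives
$$\rho_{\mathcal T}(J)\ge p(J),\qquad p_{ij}=\frac{d+\alpha_i(F-d)}F,$$
and $p$ has total weight $\Delta$. On the other hand, for a row $i$ of user $m$,
$$q_{ij}=\frac{d+\beta_i(F-d)}F,\qquad \beta_i=\frac{\sigma_m}{n_m(F-d)}\le1,\qquad \sum_i\max\{\beta_i,0\}=(d+1)\frac S\kappa.$$

(a) Take $\alpha=(\kappa/S)\beta$, so that $p<q$ at every position. Let $\mathcal V$ be $\mathcal T$ or $\mathcal T+\mathbb Rh$. The expression in Lemma 1 equals $\dim\mathcal V$ for $J=\emptyset$, and it exceeds $\Delta$ for every other $J$. Ranks are integers, so the rank $\dim\mathcal V$ is attained in both cases.

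(b) Choose $\alpha\ge\max\{\beta,0\}$. Then $p\ge q$, and Lemma 1 gives rank $Q$.

(c) The sets $I\times[F]$ are bases for this subspace, so one can use $p_{ij}=\alpha_i$. The weights $q_{ij}\in(0,1]$ depend only on $i$. Hence $\alpha$ can be chosen with $p\le q$ everywhere if $Q\ge(d+1)F$, and with $p\ge q$ everywhere otherwise. Apply Lemma 1.

(d) Consider user $m$ alone. The sets $[n_m]\times I'$ are bases, giving $p_{ij}=d/F\ge q_{ij}$. Apply Lemma 1. ∎

## C Proof of Theorem 1

Discard the users outside $\mathcal P$. Since $\sigma_m\le n_m(F-d)$, the inequality $S>\kappa$ ensures that $N\ge d+2$ still holds. The main step is the classification of local symmetries.

**Lemma 3.** *Let $\mathcal O\subset\mathcal R^\circ$ be a coordinate ball. If $\psi:\mathcal O\to\mathcal R^\circ$ is an analytic diffeomorphism onto an open set and $\Phi\circ\psi=\Phi$, then $\psi$ is the restriction of an element of $\mathcal G$.*

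*Proof.* Regard the entries of $\Theta$ and $\Theta'=\psi(\Theta)$ as functions on $\mathcal O$. Put $E=NF$, $Z=e^{\imath\Theta}$ and $Z'=e^{\imath\Theta'}$, with entrywise exponentials. Both $\Theta$ and $\Theta'$ range over open subsets of $\mathcal R^\circ$, so $\mathrm{td}(\Theta)=\mathrm{td}(\Theta')=\Delta$. By (G1) and Ax's theorem, $\mathrm{td}(\Theta,Z)\ge E+\Delta$. Thus the $E$ entries of $Z$ are algebraically independent. The same holds for $Z'$.

*Step 1: differences of rows of $\Theta'$ are affine in $\Theta$.* Let $H\subset\mathbb R^E\times\mathbb R^E$ be the common kernel of all rational linear forms that are constant on the graph of $\psi$. By (G1), $H$ projects onto the first factor. Put $H_0=\{h:(0,h)\in H\}$.

Modulo constants, the entries of $(\Theta,\Theta')$ span a rational vector space of dimension $\dim H=E+\dim H_0$. Choose a basis from among these entries that includes all entries of $\Theta$. Ax's theorem applied to this basis gives
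$$\mathrm{td}(\Theta,\Theta')+\mathrm{td}(Z,Z')\ge E+\dim H_0+\Delta.\tag{4}$$

A rational form in $\Theta'$ that vanishes on $H_0$ equals a rational form in $\Theta$ plus a constant. Hence there are integer linear maps $L_0,L_1$ on $\mathbb R^E$ with $\ker L_0=H_0$ and $L_0\Theta'=L_1\Theta+\text{const}$.

Take any point of $\psi(\mathcal O)$, and let $\mathcal T,\mathcal K$ be the spaces at that point. The functions $L_0\Theta'$ lie in both $\mathbb C(\Theta)$ and $\mathbb C(\Theta')$. Functions with independent differentials are algebraically independent, so $\mathrm{td}(L_0\Theta')\ge\Delta-\dim(H_0\cap\mathcal T)$. Therefore
$$\mathrm{td}(\Theta,\Theta')\le\Delta+\dim(H_0\cap\mathcal T).\tag{5}$$

Similarly, $e^{\imath L_0\Theta'}$ and $\Phi(\Theta')=\Phi(\Theta)$ lie in both $\mathbb C(Z)$ and $\mathbb C(Z')$. They are Laurent polynomials in the algebraically independent entries of $Z'$. Their transcendence degree is thus the same as when $\Theta'$ varies freely over $\mathbb R^E$. It is at least the rank of the pair $(L_0,d\Phi)$ at the chosen point, which is $E-\dim(H_0\cap\mathcal K)$. Therefore
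$$\mathrm{td}(Z,Z')\le E+\dim(H_0\cap\mathcal K).\tag{6}$$

Combining (4)–(6) gives
$$\dim H_0\le\dim(H_0\cap\mathcal T)+\dim(H_0\cap\mathcal K).$$
By Lemma 2(a), $\mathcal T\cap\mathcal K=0$ at almost every point of $\psi(\mathcal O)$, and at these points $H_0\subset\mathcal T+\mathcal K$. The space $H_0$ does not depend on the point. The second part of Lemma 2(a) then forces $H_0\subset\mathcal U$.

Two consequences follow. Each difference $\theta'_{ij}-\theta'_{i'j}$ is a rational linear form in $\Theta$ plus a constant. Also $H_0\cap\mathcal K=0$ almost everywhere, because $\mathcal U\subset\mathcal T$. By (6), $Z'$ is algebraic over $\mathbb C(Z)$.

*Step 2: the rank constraint is removed.* Let $\Xi=(\xi_{ij})$ be free coordinates on $\mathbb C^{N\times F}$. Since $Z$ is algebraically independent, $Z\mapsto e^{\imath\Xi}$ defines a field embedding. Extend it to the finite extension $\mathbb C(Z,Z')$ by choosing a local holomorphic branch of a primitive element. On a suitable polydisc, the image of $Z'$ has the form $e^{\imath\Xi'}$ with $\Xi'$ holomorphic in $\Xi$.

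The embedding is injective and preserves algebraic identities. Hence:

* $\Phi(\Xi')=\Phi(\Xi)$;
* the entries of $e^{\imath\Xi'}$ are algebraically independent;
* each $\xi'_{ij}-\xi'_{i'j}$ is a rational linear form in $\Xi$ plus a constant.

For the last property, clear denominators in the relation from Step 1, exponentiate, apply the embedding, and take logarithms.

*Step 3: the columns separate.* Let $\partial$ denote differentiation in one entry of column $j_0$ of $\Xi$. By Step 2, $\partial\Xi'=h+\mathbf 1w(\Xi)^\top$ for a constant real matrix $h$. Given $j\ne j_0$, choose a column $l\notin\{j,j_0\}$ in the round of $j$. This is possible because $D\ge3$.

Let $\Psi$ be the $2\times2$ Gram matrix of the cosines of columns $j,l$, summed over all users. Then $\Psi(\Xi')=\Psi(\Xi)$, and the right side does not involve column $j_0$. So $d\Psi_{\Xi'}$ annihilates the restriction of $\partial\Xi'$ to these two columns. That restriction lies in the complexification of
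$$\mathcal V=\operatorname{span}\{(\mathbf 1,0),\ (0,\mathbf 1),\ (h_{\cdot j},h_{\cdot l})\}\subset\mathbb R^{N\times2}.$$

Apply Lemma 1 to a single $N\times2$ block. Every weight is $3/(2N)$, and $\rho_{\mathcal V}(J)\ge|J|/N$. The expression in the lemma therefore exceeds $2$ when $J\neq\emptyset$, and it equals $\dim\mathcal V\le3$ when $J=\emptyset$. So $d\Psi$ is injective on $\mathcal V$ at some point.

A maximal minor of $d\Psi|_{\mathcal V}$ is thus a nonzero Laurent polynomial in the exponentials of the arguments. By algebraic independence, it does not vanish identically at $\Xi'$. It follows that $\partial\Xi'_{\cdot j}=0$. Hence column $j$ of $\Xi'$ depends only on column $j$ of $\Xi$.

*Step 4: each round is transformed by a signed permutation.* Shrink the polydisc so that the vectors $a_j=\cos\Xi_{\cdot j}$ are coordinates. Write $\cos\Xi'_{\cdot j}=f_j(a_j)$, and let $P_m$ be the coordinate projector of user $m$. For distinct $j,l$ in one round,
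$$f_j(a_j)^\top P_mf_l(a_l)=a_j^\top P_ma_l.\tag{7}$$

Sum over $m$ and differentiate in $a_j$ and $a_l$. This gives $df_j(a_j)^\top df_l(a_l)=I$, so all these Jacobians are constant. Comparing any two with a third shows that they equal one matrix $O$, with $O^\top O=I$. Differentiating the sum only in $a_j$ now gives $f_l(a_l)=Oa_l$. By (7), $O$ commutes with every $P_m$.

Fix one column, write it as $a=(a^1,\dots,a^N)^\top$, and let $o_i$ be row $i$ of $O$. For $i'\ne i$, differentiate the affine expression for $\xi'_{ij}-\xi'_{i'j}$ with respect to $a$. For suitable branches of the roots and constants $c_k$,
$$\frac{o_i}{\sqrt{1-(o_ia)^2}}-\frac{o_{i'}}{\sqrt{1-(o_{i'}a)^2}}=\sum_k\frac{c_k\,e_k^\top}{\sqrt{1-(a^k)^2}}.\tag{8}$$

Suppose $o_i$ is not of the form $\pm e_k^\top$. Since also $o_i\ne\pm o_{i'}$, the complex hyperplane $o_ia=1$ differs from every hyperplane on which another denominator in (8) vanishes. The complement of all these hyperplanes is connected. Continue (8) in that complement toward a point lying only on $o_ia=1$. The first term becomes unbounded while the others stay bounded, a contradiction.

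Thus $O$ is a signed permutation that preserves users. Let $\Pi_t$ be its underlying permutation in round $t$.

*Step 5: the rank constraint is restored.* The identity $\cos\Xi'_{\cdot j}=O\cos\Xi_{\cdot j}$ pulls back through the field embedding to $\mathcal O$. An identity $\cos\theta'=\pm\cos\theta$ implies $\sin(\theta'-\theta)\sin(\theta'+\theta)=0$. By analyticity, for every column $j$ in round $t$,
$$\theta'_{ij}=\epsilon_{ij}(\Pi_t\Theta)_{ij}+\pi\nu_{ij},\qquad\epsilon_{ij}\in\{\pm1\},\quad\nu_{ij}\in\mathbb Z.$$
So $\psi(\Theta)=\Lambda\Theta+\Gamma$ for an invertible linear map $\Lambda$ and a constant $\Gamma$.

By (G1), this affine map and its inverse preserve $\mathcal R$. Since $\mathcal R$ is a closed cone, scaling $\Theta$ to infinity shows that $\Lambda\mathcal R=\mathcal R$. Then $\mathcal R+\Gamma=\mathcal R$, and $\mathcal R+\Lambda h=\mathcal R$ for every $h\in\mathcal U$. By (G3), $\Gamma\in\mathcal U$ and $\Lambda\mathcal U\subset\mathcal U$. Hence $\nu_{ij}=\nu_j$ and $\epsilon_{ij}=\epsilon_j$. All columns of a round share one matrix $O$, so $\nu_j$ has constant parity within the round.

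Finally, suppose $\Pi_s\ne\Pi_t$. Since $N\ge3$, the permutation $\Pi_s^{-1}\Pi_t$ is not a scalar on $\mathbb R^N/\mathbb R\mathbf 1$. Choose $y$ such that $\Pi_sy$ and $\Pi_ty$ are independent in this quotient. Place $y$ in one column of round $s$ and one column of round $t$. Fill $d-1$ further columns so that the images of all $d+1$ columns under $\Lambda$ are independent in the quotient, and set the rest to zero. This is possible because $N-1\ge d+1$ and $F\ge d+1$. The resulting matrix lies in $\mathcal R$ but its image does not, a contradiction. Thus all the $\Pi_t$ agree, and $\psi\in\mathcal G$. ∎

*Proof of Theorem 1.* Let $\mathcal R^*$ be the open subset of $\mathcal R^\circ$ on which the restriction of $\Phi$ is an immersion. By Lemma 2(a), $\mathcal R\setminus\mathcal R^*$ has zero $\Delta$-dimensional Hausdorff measure. So does its image under the Lipschitz map $\Phi$. Cover $\mathcal R^*$ by countably many open sets $\mathcal O_a$ on which $\Phi$ is a bi-Lipschitz analytic embedding. It follows that, for almost every $\Theta$, all consistent phase matrices lie in $\mathcal R^*$.

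For each pair $a,a'$, put
$$B=\{\Theta\in\mathcal O_a:\Phi(\Theta)\in\Phi(\mathcal O_{a'})\}.$$
The set $\Phi(\mathcal O_{a'})$ is an embedded analytic submanifold. So near each of its points, $B$ is the zero set of finitely many analytic functions, and it either contains a neighborhood or is null there. Hence $B\setminus\operatorname{int}B$ is null. Near a point of $\operatorname{int}B$, the map $(\Phi|_{\mathcal O_{a'}})^{-1}\circ\Phi$ satisfies Lemma 3. After removing countably many null sets, every consistent $\Theta'$ therefore lies in $\mathcal G\Theta$.

By (2), the column space of $[\mathbf 1,\Theta']$ equals that of $[\mathbf 1,\Pi X]$, which has dimension $d+1$. It is contained in the column space of $[\mathbf 1,X']$, so the two are equal. This gives $X'=\Pi XL+\mathbf 1z^\top$ with $L$ invertible. ∎

## D Proof of Theorem 2

Take a triple satisfying Lemma 2(b)–(d), with full-rank blocks and with the entries of $X\Omega$ independent over $\mathbb Q$. Near $\Theta$ modulo $2\pi$, the map $\Phi$ takes values in a product $\mathcal M$ of manifolds of positive semidefinite matrices of fixed rank. The dimension of $\mathcal M$ is $Q$.

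The following consequence of the inverse function theorem is used twice. Suppose that maps $\varphi_\ell$ into a manifold converge in $C^1$ near $0$ to a map $\varphi$ that is a submersion at $0$. Then, for large $\ell$, there are $y_\ell\to0$ with $\varphi_\ell(y_\ell)=\varphi(0)$.

*Part 1.* Keep $\Theta$ fixed. The condition that $d\Phi_\Theta$ has rank $Q$ on $\mathcal T(X',\Omega')$ is the nonvanishing of some minor that is polynomial in $(X',\Omega')$. By Lemma 2(b), it holds at $(X,\Omega)$, so it holds almost everywhere. Take any such pair for which the entries of $X'\Omega'$ are independent over $\mathbb Q$.

By Kronecker's theorem, there are $\tau_\ell\to\infty$ with $\tau_\ell X'\Omega'\to\Theta$ modulo $2\pi$. Define
$$\begin{aligned}\varphi_\ell(u,v,w)&=\Phi\big((X'+u/\tau_\ell)(\tau_\ell\Omega'+v)+\mathbf 1w^\top\big)\\&=\Phi\big(\tau_\ell X'\Omega'+u\Omega'+X'v+\mathbf 1w^\top+uv/\tau_\ell\big).\end{aligned}$$
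Near $0$, these maps converge in $C^1$ to $\Phi(\Theta+u\Omega'+X'v+\mathbf 1w^\top)$, which is a submersion into $\mathcal M$ at $0$. Hence there are consistent datasets $X'+u_\ell/\tau_\ell$ converging to $X'$. This holds for almost every $X'$, which proves density.

*Part 2.* By Lemma 2(b), the consistent triples near $(X,\Omega,b)$ form a manifold. Its tangent vectors are the $(u,v,w)$ with $u\Omega+Xv+\mathbf 1w^\top\in\mathcal K$.

Put $\mathcal V=\{Xv+\mathbf 1w^\top\}$. One has $Q\le Nd+S<\Delta$ and $\dim\mathcal V=(d+1)F=\Delta-d(N-d-1)<\Delta$. By Lemma 2(b) and (c),
$$\dim(\mathcal V\cap\mathcal K)=\max\{0,(d+1)F-Q\}<\Delta-Q=\dim(\mathcal T\cap\mathcal K).$$
So some tangent vector has $u\Omega\notin\mathcal V$, and a column of this $u$ lies outside the column space of $[\mathbf 1,X]$. Along a curve of consistent triples with this tangent, that column space takes infinitely many values in every neighborhood. Affine images of row permutations of $X$ give only finitely many column spaces of dimension $d+1$.

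*Part 3.* Choose $\tau_\ell\to\infty$ with $\tau_\ell X[m]\Omega\to X[m]\Omega$ modulo $2\pi$. Let $\varphi_\ell(u)$ be the Gram matrices of user $m$ for the data $\tau_\ell X[m]+u$ and the true features. By Lemma 2(d), these maps converge in $C^1$ to a submersion at $0$ into the factor of $\mathcal M$ belonging to user $m$. Hence there are consistent replacements $\tau_\ell X[m]+u_\ell$ with $u_\ell\to0$, and they are unbounded. ∎

## E Proof of Theorem 3

*Part 1.* The maps (2) preserve distances between rows, up to relabeling. By Theorem 1, almost surely
$$\|\theta'_i-\theta'_{i'}\|=\|\Omega^\top(x_i-x_{i'})\|.$$
The matrix $\Omega/\sqrt{2\gamma}$ has independent standard normal entries. With probability at least $1-2e^{-s^2/2}$, all its singular values lie in $[\sqrt F-\sqrt d-s,\ \sqrt F+\sqrt d+s]$ (Davidson & Szarek, 2001, Theorem II.13). The stated bound follows.

*Part 2.* The set $\{\Theta'\in\mathcal R:\|\Theta'\|\le R\}$ is compact and contains finitely many points of $\mathcal G\Theta$. Since $\mathcal G$ preserves $\Phi$ and $\mathcal R^\circ$, all these points lie in $\mathcal R^*$. The map $\Phi$ is therefore bi-Lipschitz on a neighborhood in $\mathcal R$ of each of them, which gives the inequality there. Outside these neighborhoods, $\|\Phi(\Theta')-\Phi(\Theta)\|$ has a positive lower bound by Theorem 1 and compactness, while $\mathrm{dist}(\Theta',\mathcal G\Theta)\le2R$. Enlarging $C$ completes the proof. ∎
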